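# Logistic Regression for Matrix-Masked Data: Efficient Inference and the Exact Limits of Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix masking with added Gaussian noise allows sensitive data to be collected without a trusted data manager. Nghiem, Ding and Wu showed that logistic slopes can be estimated from such data when the dimension $p$ is fixed and the covariate and response noise levels satisfy $\max(\sigma_x,\sigma_y)^4/n\to0$. We give an explicit estimator that is asymptotically normal under the weaker condition $(1+\sigma_x^2)(1+\sigma_x^2+\sigma_y^2)/n\to0$, which is also necessary. The estimator is efficient, and its variance can be smaller than theirs by an unbounded factor. We then bound the minimax risk for all $n,p,\sigma_x,\sigma_y$ and obtain a necessary and sufficient condition for consistent estimation of a slope, without sparsity. For a common noise level $\sigma$, the condition is that $n_*=n/(1+\sigma^2)^2$ diverges and $p\le n_*^{1+o(1)}$.

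## 1 Introduction

Medical and social studies often depend on records that participants do not wish to disclose, even to the organization collecting them. Any scheme that protects these records discards information. To choose such a scheme and analyze its output, one needs to know how much information remains and how to extract it. Here we study these questions for logistic regression on data protected by matrix masking and noise addition.

Differential privacy (Dwork, 2006) quantifies the protection given by random noise. When a trusted manager is available, noise can be added to sufficient statistics; see Asiaee and Pal (2026) for inference in that setting. Matrix masking (Ting et al., 2008) instead multiplies the data by a random orthogonal matrix. Ding et al. (2022) showed that masking reduces the noise needed for differential privacy. Combined with triple matrix-masking data collection, this gives the TM²+Noise scheme, which retains only noisy first and second sample moments.

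The closest earlier work is Nghiem, Ding and Wu (2024), henceforth NDW. Extending an identity of Haggstrom (1983), they expressed the logistic slope through two moments under a conditional Gaussian mixture model. They estimated it by corrected least squares, a classical method for measurement error (Fuller, 1980). Their Theorem 3.1 gives consistency and asymptotic normality in fixed dimension when $\max(\sigma_x,\sigma_y)^4/n\to0$. It leaves open whether this condition is needed, whether the variance is optimal, and how many covariates can be included.

For many covariates, related results concern unmasked data without added noise. Kong and Valiant (2018) used polynomial approximation to estimate explained variance with fewer observations than covariates. Verzelen and Gassiat (2018) proved an impossibility result for that quantity when the design covariance is unknown. Lu (2026) studies linear functionals when dimension and sample size are proportional. In our setting the noise variances may diverge at different rates, and the released rows are neither independent nor Gaussian.

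In this paper, we strengthen both conclusions of the NDW theorem. First, we use the identity $y^2=y$ for a binary response to construct an estimator that is asymptotically normal over a larger range of noise levels (Theorem 3.1). We prove that no procedure based on the masked data improves on it locally (Theorem 3.2). Second, we give minimax bounds in every dimension (Theorem 3.3), which determine exactly when consistent estimation is possible (Corollary 3.4).

## 2 Notation and model setup for TM²+Noise data

Individual $i$ has a response $y_i^*\in\{0,1\}$, covariates $X_i^*\in\mathbb R^p$ and confounders $Z_i^*\in\mathbb R^q$, where $q\ge0$. Vectors are columns. The $n$ records are independent draws from the conditional mixture model of NDW:

$$
X^*\mid(y^*=j,Z^*)\sim N(\mu_j+\mathbf C^\top Z^*,\Sigma),\qquad 
\operatorname{logit}P(y^*=1\mid Z^*)=\gamma_0+\gamma_1^\top Z^* .
\tag{1}
$$

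By Bayes' formula, $y^*$ follows a logistic regression on $(X^*,Z^*)$. The coefficient of $X^*$ is

$$\beta=\Sigma^{-1}(\mu_1-\mu_0).$$

Write $W^*=(X^*,Z^*)$ and $D^*=(W^*,y^*)$. Stacking the records as rows, the analyst receives

$$
\mathbf W=\mathbf M\mathbf W^*+\sigma_x\mathbf U,\qquad \mathbf y=\mathbf M\mathbf y^*+\sigma_y\boldsymbol\xi .
\tag{2}
$$

The entries of $\mathbf U$ and $\boldsymbol\xi$ are independent standard normal variables, independent of the records. The levels $\sigma_x,\sigma_y\ge0$ are known and may depend on $n$. The unknown mask $\mathbf M$ is orthogonal, satisfies $\mathbf M\mathbf 1=\mathbf 1$, and is independent of the records and noise.

We call the mask *uniform* if it has the Haar distribution on this group. Our guarantees for estimators hold for every mask. Our lower bounds concern the uniform mask.

Put

$$
\Gamma=\operatorname{Var}(D^*),\quad N=\operatorname{diag}(\sigma_x^2I_{p+q},\sigma_y^2),\quad K=\Gamma+N,\quad 
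\nu_x=1+\sigma_x^2,\quad \nu_y=1+\sigma_y^2 .
$$

Subscripts $x,w,y$ denote blocks, and $e_y$ is the last coordinate vector. A contrast $a\in\mathbb R^p$ is padded with zeros when necessary. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Let $\bar y$ be the mean of $\mathbf y$, and let $S$ be the sample covariance matrix of $(\mathbf W,\mathbf y)$, with divisor $n$. By rotation invariance of the noise, the release has the law of $\mathbf M\mathbf D$, where $\mathbf D$ has independent rows $D_i=D_i^*+N(0,N)$. Hence the law of the sample mean and $S$ can be computed with $\mathbf M=I$. Under the uniform mask, these two statistics are sufficient.

## 3 Methodology

### 3.1 Logistic slope from the precision matrix

**Condition 1.** The matrices $\Sigma$ and $\operatorname{Var}(Z^*)$ are finite and positive definite.

This follows from the assumptions of NDW, and it implies that $\Gamma$ is positive definite. The next lemma restates their Lemma 1 in the form we need. All proofs are in the Appendix.

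**Lemma 1.** *Let $X^\circ=X^*-\mu_{y^*}-\mathbf C^\top Z^*$. Under Condition 1,*

$$a^\top\Gamma^{-1}(D^*-ED^*)=a^\top\Sigma^{-1}X^\circ,$$

*and*

$$
a^\top\beta=-a^\top\Gamma^{-1}e_y
=\frac{a^\top\Gamma_{ww}^{-1}\Gamma_{wy}}{\Gamma_{yy}-\Gamma_{yw}\Gamma_{ww}^{-1}\Gamma_{wy}} .
\tag{3}
$$

*Equation (3) remains true if $\Gamma$ is computed with any positive definite matrix in place of $\operatorname{Var}(Z^*,y^*)$.*

In this notation, the corrected least squares estimator of NDW is $\hat\beta^{(c)}=-\{(S-N)^{-1}\}_{xy}$.

### 3.2 Estimation and inference in fixed dimension

The entry $S_{yy}$ has noise of order $\sigma_y^2/\sqrt n$. Since $y^{*2}=y^*$, most of this noise can be measured and removed. Define

$$
\hat c=\frac{n^{-1}|\mathbf y|^2-\bar y-\sigma_y^2}{1+2\sigma_y^2},
$$

and let $\tilde\Gamma$ be the symmetric matrix with blocks

$$
\tilde\Gamma_{ww}=S_{ww}-\sigma_x^2I,\qquad
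\tilde\Gamma_{wy}=(1-2\hat c)S_{wy},\qquad
\tilde\Gamma_{yy}=\bar y(1-\bar y)+(1-2\bar y)^2\hat c .
\tag{4}
$$

Our estimator is $\tilde\beta=-(\tilde\Gamma^{-1})_{xy}$, set to zero if $\tilde\Gamma$ is singular. Using an extra moment restriction to reduce variance is a standard idea (Hansen, 1982). Here it can also change the convergence rate.

**Condition 2.** $\nu_x(\nu_x+\nu_y)/n\to0$.

Let $\phi=(\Gamma^{-1})_{yy}$ and $G=\Gamma^{-1}K\Gamma^{-1}$. Define

$$
V^{(c)}=G_{yy}G_{xx}+G_{xy}G_{yx},\qquad
V=V^{(c)}-\frac{4\sigma_y^2(1+\sigma_y^2\phi)^2}{1+2\sigma_y^2}\,\beta\beta^\top .
\tag{5}
$$

The matrix $V^{(c)}$ is the asymptotic variance of $\hat\beta^{(c)}$. Let $\hat V$ be $V$ evaluated at $\tilde\Gamma$.

**Theorem 3.1.** *Fix a distribution in model (1). Under Conditions 1 and 2, $\tilde\beta$ is consistent,*

$$
\sqrt n\,V^{-1/2}(\tilde\beta-\beta)\xrightarrow{d}N(0,I_p),
\qquad\text{and}\qquad V^{-1}\hat V\xrightarrow{p}I_p .
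$$

Thus $\tilde\beta_j\pm z_{\alpha/2}(\hat V_{jj}/n)^{1/2}$ has asymptotic coverage $1-\alpha$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

For bounded $\sigma_x$, Condition 2 permits $\sigma_y=o(n^{1/2})$, whereas NDW require $\sigma_y=o(n^{1/4})$. Their estimator fails in the additional range. Under Condition 2, its estimate of the denominator in (3) is

$$\phi^{-1}+(1+2\sigma_y^2)\hat c+o_p(1).$$

When $\sigma_y\to\infty$, we have $\sqrt n\,\hat c\xrightarrow{d}N(0,1/2)$. Hence $\hat\beta^{(c)}$ is inconsistent if $\beta\ne0$ and $\sigma_y^4/n\not\to0$.

The next theorem shows that $V$ cannot be reduced by any other use of the release.

**Theorem 3.2.** *In the setting of Theorem 3.1, suppose that the mask is uniform, $E|Z^*|^4<\infty$, and $\sigma_x,\sigma_y$ are bounded away from zero. Fix $a\neq0$. There are distributions $P_{n,t}$, $t\in\mathbb R$, in model (1) with the following properties.*

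1. *$P_{n,0}$ is the given distribution. For each $t$, the parameters of $P_{n,t}$ converge to the given ones, and $Z^*$ is changed only by an affine map tending to the identity.*

2. *For all estimators $T_n$ and every continuous loss $\ell\ge0$ that is a nondecreasing function of $|x|$,*
$$
\sup_{I\subset\mathbb R\text{ finite}}\ \liminf_{n\to\infty}\ \max_{t\in I}
E_{n,t}\,\ell\!\left(\frac{\sqrt n\{T_n-a^\top\beta(P_{n,t})\}}{\sqrt{a^\top Va}}\right)
\ge E\ell\{N(0,1)\}.
$$

3. *For $T_n=a^\top\tilde\beta$, the standardized error above converges to $N(0,1)$ under each $P_{n,t}$.*

### 3.3 Estimation in arbitrary dimension

We now let $p$ be arbitrary. Fix $q$ and $\Lambda\ge8$. Let $\mathcal P$ consist of the distributions in (1) that satisfy the following condition.

**Condition 3.** The eigenvalues of $\Gamma$ lie in $[\Lambda^{-1},\Lambda]$, $|ED^*|\le\Lambda$, and each coordinate of $Z^*$ has fourth central moment at most $\Lambda$.

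Under the uniform mask, define

$$
\mathcal R_n=\inf_T\ \sup_{P\in\mathcal P,\ |a|=1}E_P\{T(a,\mathbf W,\mathbf y)-a^\top\beta\}^2 .
$$

Rotating the covariates shows that this is also the minimax risk for one specified coordinate of $\beta$. It is governed by two quantities:

$$
\varepsilon_n=\min\left\{1,\ \frac{\nu_x^2}{n}+\frac{\nu_x\nu_y}{n}+\frac{p\,\nu_x^2\nu_y^2}{n^2}\right\},
\qquad \rho_n=\frac{p\,\nu_x^2}{n}.
\tag{6}
$$

**Theorem 3.3.** *There are constants $c,C>0$, depending only on $q$ and $\Lambda$, such that for all $n,p\ge1$ and $\sigma_x,\sigma_y\ge0$,*

$$
c\,\varepsilon_n^{\min\{1,\;C/\log(1+\rho_n)\}}
\ \le\ \mathcal R_n\ \le\
C\,\varepsilon_n^{\min\{1,\;c/\log(1+\rho_n)\}} .
$$

*One estimator attains the upper bound for every mask. In particular, $\mathcal R_n\asymp\varepsilon_n$ when $\rho_n$ is below a positive constant.*

Both bounds tend to zero under the same condition, which gives the following corollary.

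**Corollary 3.4.** *A logistic slope can be estimated consistently, uniformly over $\mathcal P$, if and only if*

$$
\varepsilon_n\to0\qquad\text{and}\qquad \log(1+\rho_n)=o\{\log(1/\varepsilon_n)\}.
$$

*For fixed $p$, this is Condition 2. For $\sigma_x=\sigma_y=\sigma$, it says that $n_*=n/(1+\sigma^2)^2\to\infty$ and $p\le n_*^{1+o(1)}$.*

Since $|a^\top\beta|\le\Lambda$, the corollary applies equally to consistency in probability and in mean square.

The estimator for the upper bound adapts the polynomial method of Kong and Valiant (2018). Let $l=\lfloor(n-1)/2\rfloor$. Draw a uniformly random $n\times l$ matrix $O$ whose columns are orthonormal and orthogonal to $\mathbf 1$. Let $(w_i,t_i)$ be the rows of $O^\top(\mathbf W,\mathbf y)$, and put

$$
c_i=w_it_i,\qquad H_i=w_iw_i^\top-\sigma_x^2I,\qquad R_i=I-H_i/(2\Lambda).
$$

With "ave" denoting the average over tuples of distinct indices, set

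$$
\hat A=\frac1{2\Lambda}\sum_{j=0}^k\operatorname{ave}\,a^\top R_{i_1}\cdots R_{i_j}c_{i_0},\qquad
\hat Q=\frac1{2\Lambda}\sum_{j=0}^k\operatorname{ave}\,c_{i_{j+1}}^\top R_{i_1}\cdots R_{i_j}c_{i_0}.
$$

Let $\hat\pi$ be $\bar y$ truncated to $[0,1]$. The estimator is

$$
\frac{\hat A}{\max\{\hat\pi(1-\hat\pi)-\hat Q,\ (2\Lambda)^{-1}\}},
\tag{7}
$$

truncated to $[-\Lambda,\Lambda]$. The degree $k$ is specified in Appendix A.4. Averaging over $O$ removes the randomization without increasing the risk.

## 4 Numerical comparison

We evaluate (5) for the first coefficient in a simulation design of NDW. Here $p=3$, $q=0$, $P(y^*=1)=1/2$, $\Sigma_{ij}=0.5^{|i-j|}$ and $\beta=(1,-1,0)^\top$. Then $\phi=5$ and

$$
G_{11}=\tfrac43+\tfrac{20}9\sigma_x^2+\sigma_y^2,\qquad
G_{yy}=5+2\sigma_x^2+25\sigma_y^2,\qquad
G_{1y}=-1-2\sigma_x^2-5\sigma_y^2 .
$$

The table reports asymptotic variances computed from these formulas, not simulation results.

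| $\sigma_x$ | $\sigma_y$ | $V^{(c)}_{11}$ | $V_{11}$ | Ratio |
|---|---|---|---|---|
| 4.2 | 0.6 | 3,465 | 3,459 | 1.00 |
| 1 | 1 | 210 | 162 | 1.30 |
| 3 | 3 | 11,619 | 7,609 | 1.53 |
| 1 | 3 | 5,217 | 1,208 | 4.32 |
| 1 | 10 | 512,623 | 13,118 | 39.1 |

When covariate noise dominates, corrected least squares is nearly efficient. With equal noise levels, the improvement is substantial in this design. If $\sigma_y^2/\nu_x\to\infty$, the ratio diverges for every nonzero coefficient.

## 5 Conclusion

In fixed dimension, a closed-form adjustment for the binary response gives normal inference throughout the range of noise levels where uniformly consistent estimation is possible. Under the conditions of Theorem 3.2, this inference is efficient. In arbitrary dimension, Corollary 3.4 gives the exact boundary of consistency.

Several questions remain. The constants in the exponents of Theorem 3.3 do not match. We have not derived a limit distribution for (7), and its direct computation is expensive when $k$ grows. Finally, we retain model (1) and treat the noise levels as given. Calibrating them to a privacy guarantee is a separate problem.

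## A Appendix

Constants $c,C$ may change from line to line. We use the following standard Gaussian facts.

- A function $\Phi$ of a standard Gaussian vector satisfies $\operatorname{Var}\Phi\le E|\nabla\Phi|^2$. If it is $L$-Lipschitz, then $\log Ee^{\Phi}\le E\Phi+L^2/2$.
- An $m\times m$ standard Gaussian matrix $Y$ satisfies $E\|Y\|^{2j}\le\{C(m+j)\}^j$ and $P(\|Y\|>3\sqrt m)\le e^{-m/2}$.

### A.1 Proof of Lemma 1

The residual $X^\circ$ is $N(0,\Sigma)$ and independent of $(Z^*,y^*)$. Thus $a^\top\Sigma^{-1}X^\circ$ is a centered affine function of $D^*$ whose covariance with $D^*$ is $a$. Its coefficient vector is therefore $\Gamma^{-1}a$.

Its coefficient on $y^*$ is $-a^\top\beta$, which proves the first equality in (3). Block inversion gives the second. The argument does not depend on the value of $\operatorname{Var}(Z^*,y^*)$. ∎

### A.2 Proof of Theorem 3.1

Take $\mathbf M=I$ and $|a|=1$. Put

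$$
u=\Gamma^{-1}a,\qquad b=\Gamma_{ww}^{-1}\Gamma_{wy},\qquad v=\Gamma^{-1}e_y=\phi(-b,1),\qquad r_n^2=\nu_x(\nu_y+\sigma_x^2|b|^2).
$$

Then $u_y=-a^\top\beta$, $\phi\ge1/\Gamma_{yy}\ge4$ and $r_n^2/n\to0$. For one noisy record $D=(W,y)$, define

$$
g=u^\top(D-ED),\qquad f=v^\top(D-ED),
$$

$$
h=y^2-y-\sigma_y^2=\sigma_y(2y^*-1)\xi+\sigma_y^2(\xi^2-1).
$$

We will show that the influence function is

$$
\psi=-(gf-Egf)+\lambda h,\qquad \lambda=\frac{2u_y(1+\sigma_y^2\phi)}{1+2\sigma_y^2}.
\tag{8}
$$

**Variance.** By Lemma 1, $g$ is a linear function of the Gaussian residual and noise. Hence $g$ is Gaussian and independent of $D-gKu/(u^\top Ku)$. It follows that

$$
\operatorname{Var}(gf)=(u^\top Ku)(v^\top Kv)+(u^\top Kv)^2=a^\top V^{(c)}a .
$$

Since $Eh=0$, Gaussian integration by parts in $g$ gives

$$
\operatorname{Cov}(gf,h)=\operatorname{Cov}(g,y)\,E\{f(2y-1)\}=2\sigma_y^2u_y(1+\sigma_y^2\phi).
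$$

Also $\operatorname{Var}h=\sigma_y^2(1+2\sigma_y^2)$. Therefore

$$
\operatorname{Cov}(\psi,h)=0,\qquad \operatorname{Var}\psi=a^\top Va .
\tag{9}
$$

Let $K_0=\Gamma+\operatorname{diag}(\sigma_x^2I,0)$ and $z=\phi u+u_yv$. Expanding (5) gives

$$
a^\top Va=(u^\top K_0u)(v^\top K_0v)+(u^\top K_0v)^2+\sigma_y^2z^\top K_0z
+\sigma_y^2u_y^2\left\{\phi(\phi-4)-\frac{(\phi-2)^2}{1+2\sigma_y^2}\right\}.
\tag{10}
$$

The expression in braces is at least $-4$, while $z^\top\Gamma z=\phi^2a^\top u+3\phi u_y^2\ge12u_y^2$. Thus

$$
a^\top Va\ge(u^\top K_0u)(v^\top K_0v)+\tfrac23\sigma_y^2z^\top K_0z .
$$

Both $|u_w|$ and $|z_w|$ are bounded below, because

$$
a^\top u_w=a^\top\Gamma^{-1}a,\qquad a^\top z_w=\phi\{a^\top\Gamma_{ww}^{-1}a+2\phi(a^\top b)^2\}.
$$

Since $v^\top K_0v=\phi+\sigma_x^2\phi^2|b|^2$, we conclude that

$$
c\,r_n^2I\preceq V\preceq C\,r_n^2I .
\tag{11}
$$

**Central limit theorem for $\psi$.** Expand (8) in the raw variables and the standard normal noise. It is a linear combination of finitely many fixed square-integrable variables, with coefficients $O(r_n)$.

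Two terms need comment. The coefficient of $\xi^2-1$ is $\sigma_y^2u_y(2-\phi)/(1+2\sigma_y^2)$, which is bounded. The raw part of $gf$ is square integrable because $X^\circ$ is Gaussian and independent of $(Z^*,y^*)$.

By (11), $\psi^2/(a^\top Va)$ is uniformly integrable, so Lindeberg's theorem applies.

**Linearization.** Put $\Delta=\tilde\Gamma-\Gamma$. We have $\hat c=O_p(n^{-1/2})$. Conditions 1 and 2 give

$$\Delta=o_p(1),\qquad \Delta e_y=O_p\{(\nu_x\nu_y/n)^{1/2}\}.$$

Using $S_{yy}-\sigma_y^2=\bar y(1-\bar y)+(1+2\sigma_y^2)\hat c$ in (4), we obtain

$$
\Delta=S-K-2\hat c\,(\Gamma e_ye_y^\top+e_ye_y^\top\Gamma+\sigma_y^2e_ye_y^\top)+o_p(n^{-1/2}).
$$

Now $u^\top\Gamma e_y=0$ and $e_y^\top\Gamma v=1$. The product of the sample means of $g$ and $f$ is $O_p\{r_n(\nu_x+\nu_y)^{1/2}/n\}=o_p(r_n/\sqrt n)$. Hence

$$
-u^\top\Delta v=n^{-1}\sum_i\psi_i+o_p(r_n/\sqrt n).
$$

With $\tilde u=\tilde\Gamma^{-1}a$ and $\tilde v=\tilde\Gamma^{-1}e_y$, we have the exact identities

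$$
a^\top(\tilde\beta-\beta)=-\tilde u^\top\Delta v=-u^\top\Delta\tilde v .
\tag{12}
$$

If $b=0$, then $\Delta v=\phi\Delta e_y=O_p(r_n/\sqrt n)$. If $b\ne0$, then $r_n^2\asymp\nu_x(\nu_x+\nu_y)$. In that case the coordinates of $Wg$ have variance $O(r_n^2)$, so $\Delta u=O_p(r_n/\sqrt n)$.

Since $\tilde u-u$ and $\tilde v-v$ are $o_p(1)$, in either case (12) gives

$$
a^\top(\tilde\beta-\beta)=n^{-1}\sum_i\psi_i+o_p(r_n/\sqrt n).
\tag{13}
$$

Consistency follows. Joint normality follows from the Cramér–Wold device along subsequences on which $V/r_n^2$ converges.

**Variance estimation.** Identity (10) also holds at $\tilde\Gamma$. The plug-in errors in $u^\top K_0u$, $v^\top K_0v$ and $u^\top K_0v$ are, respectively,

$$o_p(\nu_x),\qquad o_p(r_n^2/\nu_x),\qquad o_p(r_n).$$

For $b\ne0$, this follows from $\Delta=o_p(1)$. For $b=0$, use also $\tilde v_w=O_p(r_n/\sqrt n)$ and $\nu_x^2/n\to0$.

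The last two terms of (10) have error $o_p(\nu_x\nu_y)$. Thus $\hat V-V=o_p(r_n^2)$, and (11) completes the proof. ∎

### A.3 Proof of Theorem 3.2

Write $V_a=a^\top Va$. Let $T$ list the monomials of degrees one and two in $D^\flat=(W/\sigma_x,y/\sigma_y)$. The masked experiment is equivalent to observing

$$
\mathsf T_n=n^{-1/2}\sum_i(T_i-E_{n,0}T)
$$

from independent noisy records. Let $\Omega_n=\operatorname{Var}T$. Since $\psi$ is a centered quadratic polynomial, $\psi/\sqrt{V_a}=w_n^\top(T-ET)$ for a vector $w_n$ with $w_n^\top\Omega_nw_n=1$.

**The local family.** We choose $P_{n,t}$ so that the mean of every quadratic polynomial $Q(D)$ changes by

$$
t\operatorname{Cov}(Q,\psi)/\sqrt{nV_a}.
\tag{14}
$$

By (9), this preserves $Ey^{*2}=Ey^*$. By Cauchy–Schwarz and Condition 2, the changes in $EW^*$, $Ey^*$, $EW^*W^{*\top}$ and $EW^*y^*$ tend to zero.

All sufficiently small changes of these moments can be realized in (1). An affine map gives $Z^*$ the required mean and covariance. The map $(\gamma_0,\gamma_1)\mapsto E\{y^*(1,Z^*)\}$ has a positive definite Jacobian, so it is locally invertible. Finally, linear regression of $X^*$ on $(1,y^*,Z^*)$ determines $\mu_0,\mu_1,\mathbf C,\Sigma$ from the required moments. This proves assertion 1.

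Let $\Delta$ now denote the change in $\Gamma$. Equations (8), (9) and (14) give

$$
-u^\top\Delta v=t\sqrt{V_a/n}+o(r_n/\sqrt n),\qquad \Delta v=O(r_n/\sqrt n).
$$

The first identity in (12) then yields

$$
a^\top\{\beta(P_{n,t})-\beta\}=\{t+o(1)\}\sqrt{V_a/n}.
\tag{15}
$$

**Convergence in total variation.** From any subsequence, extract one on which $1/\sigma_x$ and $1/\sigma_y$ converge. Under $P_{n,t}$, the vectors $D^\flat$ can be coupled to converge in $L^4$ to a limit that has a density and does not depend on $t$. Thus $\Omega_n\to\Omega\succ0$, and we may assume $w_n\to w$. Lindeberg's theorem gives

$$
\mathsf T_n\xrightarrow{d}N(t\Omega w,\Omega).
\tag{16}
$$

The vector $D^\flat$ is a tight sequence plus independent $N(0,I)$ noise. Its density therefore dominates $c$ times the $N(0,I/2)$ density, with $c>0$ independent of $n$. We may regard each record as drawn from $N(0,I/2)$ with probability $c$.

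Up to vanishing total variation error, we can then write $\mathsf T_n=A_n+B_n$. Here $A_n$ is the centered contribution of $\lfloor cn/2\rfloor$ such Gaussian records, and $B_n$ is independent of $A_n$.

Prokhorov's (1952) theorem says that the central limit theorem for i.i.d. vectors with finite covariance holds in total variation if some convolution power has a density. It applies to $A_n$, because a large enough Gaussian sample has a joint density for its mean and covariance. By (16) and characteristic functions, $B_n$ converges weakly. Convolution with a fixed nondegenerate Gaussian turns weak convergence into total variation convergence, by Scheffé's lemma. Hence (16) holds in total variation.

Since the subsequence was arbitrary, the log likelihood ratio for $t$ against $0$ is

$$
t\,w_n^\top\mathsf T_n-t^2/2+o_p(1),\qquad w_n^\top\mathsf T_n\xrightarrow{d}N(0,1).
$$

This expansion and (15) are the hypotheses of the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Its conclusion is assertion 2. Assertion 3 follows from (13), (15), (16) and contiguity. ∎

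### A.4 Proof of the upper bound in Theorem 3.3

From now on, write $\varepsilon=\varepsilon_n$, $\rho=\rho_n$, $\tau^2=\nu_x^2/n$ and $s^2=\nu_x\nu_y/n$. The target is bounded, so we may assume that $\varepsilon$ is below a small constant. In particular, $n$ is large.

**Comparison with independent Gaussian rows.** Let $L=(Z^*,y^*)$, $r=q+1$ and $m=n-1$. Model (1) gives

$$\Gamma=J^\top\operatorname{Var}(L)J+\operatorname{diag}(\Sigma,0),$$

where the regression matrix $J$ satisfies $\|J\|\le\Lambda$. Define $\Gamma'$ by replacing $\operatorname{Var}(L)$ with the raw sample covariance $S_L$, computed with divisor $m$.

Condition 3 gives $E\|\Gamma'-\Gamma\|^2\le C/n$. Outside an event of probability $C/n$, the spectrum of $\Gamma'$ lies in $[(2\Lambda)^{-1},2\Lambda]$. We condition on values of $L_1,\dots,L_n$ for which this holds. By Lemma 1, (3) holds with $\Gamma'$.

For any mask, $O^\top(\mathbf W,\mathbf y)$ has the conditional law of $\Theta S_L^{1/2}J$ plus independent Gaussian rows of covariance $\operatorname{diag}(\Sigma,0)+N$. Here $\Theta$ consists of the first $l$ rows of an $m\times r$ standard Gaussian matrix conditioned to have Gram matrix $mI$.

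Let $\mathsf w_j$ be the $r$-dimensional standard Wishart density with $j$ degrees of freedom. The density of $\Theta$ relative to an unconditioned Gaussian matrix is

$$
\mathsf w_{m-l}(mI-\Theta^\top\Theta)/\mathsf w_m(mI)\le C .
$$

Indeed, $\mathsf w_j$ is maximized at $(j-r-1)I$. By Stirling's formula, its maximum and its value at $jI$ both have order $j^{-r(r+1)/4}$. Comparisons of this kind go back to Diaconis and Freedman (1987).

At the cost of a constant factor, we may therefore bound the mean squared errors of $\hat A$ and $\hat Q$ as if the rows $(w_i,t_i)$ were independent $N(0,\Gamma'+N)$.

**Bias.** Put $H=\Gamma'_{ww}$, $c_0=\Gamma'_{wy}$ and

$$P(H)=(2\Lambda)^{-1}\sum_{j=0}^k\{I-H/(2\Lambda)\}^j.$$

Then $E\hat A=a^\top P(H)c_0$ and $E\hat Q=c_0^\top P(H)c_0$. Since $\|I-H/(2\Lambda)\|\le1-(2\Lambda)^{-2}$, we have $\|P(H)-H^{-1}\|\le Ce^{-ck}$.

**Variance.** Let $\Psi_j$ be the symmetric $j$-linear form of the degree-$j$ Taylor term of $(H,c_0)\mapsto c_0^\top P(H)c_0$. Put $\Xi_i=(H_i-H,c_i-c_0)$. The Hoeffding decomposition gives

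$$
\operatorname{Var}\hat Q=\sum_{j=1}^{k+2}\frac{j!}{l(l-1)\cdots(l-j+1)}\,E\Psi_j[\Xi_1,\dots,\Xi_j]^2 .
\tag{17}
$$

We will take $k\le C\log(1/\varepsilon)\le C\log n$, so each denominator is at least $(l/2)^j$.

The expectations in (17) depend only on the covariance of $\Xi_i$, and they increase with it in the positive semidefinite order. The covariance of $\sqrt{2/l}\,\Xi_i$ is dominated by that of an independent Gaussian pair $(Y,g)$. Here $Y$ is isotropic on symmetric matrices with variance $C\tau^2$ per coordinate, and $g\sim N(0,Cs^2I)$.

After this replacement, the $j$th term of (17) is the squared norm of the projection of the degree-$j$ Taylor term, evaluated at $(Y,g)$, onto Hermite polynomials of degree $j$. Subtracting a polynomial of lower degree does not change this projection.

Let $P_j(Y)$ be the degree-$j$ part of $P(H+Y)$. The binomial series gives

$$\|P_j(Y)\|\le(2\Lambda)^{j+1}\|Y\|^j.$$

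Its derivative has norm at most $j(2\Lambda)^{j+1}\|Y\|^{j-1}$. Separating terms of degree zero, one and two in $g$, we obtain

$$
\operatorname{Var}\hat Q\le\sum_{j=0}^k\left[\operatorname{Var}\{c_0^\top P_j(Y)c_0\}
+Cs^2E|P_j(Y)c_0|^2+Cs^4E\|P_j(Y)\|_F^2\right].
$$

The Gaussian variance and norm bounds now give

$$
\operatorname{Var}\hat Q\le C\varepsilon\sum_{j=0}^k\{C_1(\rho+k\tau^2)\}^j
\le C\varepsilon\sum_{j=0}^k(C_1\rho+\tfrac14)^j .
$$

The last step uses $k\tau^2\le C\varepsilon\log(1/\varepsilon)$. The same proof applies to $\hat A$, without the term quadratic in $g$.

In the original experiment, $E\{\hat\pi(1-\hat\pi)-\Gamma'_{yy}\}^2\le C\nu_y/n$. The denominator of (3) at $\Gamma'$ is at least $(2\Lambda)^{-1}$. Thus the risk of (7) is at most

$$
Ce^{-ck}+C\varepsilon\sum_{j=0}^k(C_1\rho+\tfrac14)^j .
$$

If $C_1\rho\le1/4$, take $k=\lceil c^{-1}\log(1/\varepsilon)\rceil$ to obtain $C\varepsilon$. Otherwise, take

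$$k=\left\lfloor\frac{\log(1/\varepsilon)}{2\log(2+C_1\rho)}\right\rfloor.$$

The risk is then at most $C\varepsilon^{c/\log(1+\rho)}+C\sqrt\varepsilon$. Decreasing $c$ proves the upper bound. ∎

### A.5 A moment bound for correlated Gaussian matrices

Define

$$
f_k(t)=\sum_{i=0}^k(-1)^i\binom{2k-i}{i}t^{k-i}=U_{2k}(\sqrt t/2),
$$

where $U_{2k}$ is the Chebyshev polynomial of the second kind. We use the standard connection between these polynomials and noncrossing pairings; see Nica and Speicher (2006) for the underlying moment calculus.

Let $\mu$ be the Marchenko–Pastur law on $[0,4]$, whose moments are the Catalan numbers. The Chebyshev generating function gives, for $|\vartheta|<1/4$,

$$
\int\frac{f_k(t)}{1-\vartheta t}\,d\mu(t)=\vartheta^k\mathsf c(\vartheta)^{2k+1},
\qquad \mathsf c(\vartheta)=\frac2{1+\sqrt{1-4\vartheta}} .
\tag{18}
$$

**Lemma 2.** *Let $B,B'$ be $m\times m$ matrices with $N(0,1/m)$ entries. Suppose that the pairs $(B_{ia},B'_{ia})$ are independent and bivariate normal, with correlations $r_i\in[0,1]$. Put $\bar r=m^{-1}\sum_ir_i$. For $L\le m$,*

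$$
\left|m^{-1}E\operatorname{tr}(B^\top B)^L-\int t^Ld\mu\right|\le C^L/m .
\tag{19}
$$

*For $k\ge3$, $j\ge1$ and $2jk\le m$,*

$$
0\le E\operatorname{tr}\{f_k(B^\top B)f_k(B'^\top B')\}^j\le C^{jk}(1+m\bar r^{\,k/2-1}).
\tag{20}
$$

*Proof.* By Wick's formula, $m^{-1}E\operatorname{tr}(B^\top B)^L$ is a sum over pairings of $2L$ letters. Noncrossing pairings contribute $1$, and every other pairing contributes $m^{-g}$ for some integer $g\ge1$.

Hence $m$ times the total crossing contribution is nonincreasing in $m$. At $m=L$, it is at most $LE\|B\|^{2L}\le C^L$. This proves (19).

For (20), arrange $2j$ blocks of $2k$ letters on a circle, with blocks alternating between $B$ and $B'$. Contracting two neighboring letters within a block gives the identity, since $EB^\top B=EBB^\top=I$. There are $\binom{2k-i}{i}$ ways to choose $i$ disjoint neighboring pairs in a block. By inclusion–exclusion, the expectation in (20) is the Wick sum over pairings containing no such pair.

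Every contribution is nonnegative and is at most its value when all $r_i=1$. The crossing pairings therefore contribute at most $C^{jk}$, by the argument for (19).

A remaining noncrossing pairing has no pair within a block, because such a pair would enclose a neighboring pair. We claim that some block is paired only with its adjacent blocks. This is clear if no pair joins nonadjacent blocks. Otherwise, choose such a pair enclosing the fewest whole blocks, and take any enclosed block.

That block sends at least $k$ pairs to one neighbor, which belongs to the other matrix. These pairs are consecutive and nested. Between successive pairs there is a free summation index, and these indices alternate between rows and columns. At least $k/2-1$ are row indices. Each of them contributes $\sum_ir_i^2\le m\bar r$ in place of $m$.

Thus the pairing contributes at most $m\bar r^{\,k/2-1}$. There are at most $4^{2jk}$ noncrossing pairings, which proves (20). ∎

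### A.6 Proof of the lower bound in Theorem 3.3

We use the method of two fuzzy hypotheses (Tsybakov, 2009). Take $Z^*$ standard normal and independent of $(X^*,y^*)$. Its released version is then independent of the rest and can be ignored. Take $P(y^*=1)=1/2$ and $\mu_1=-\mu_0=\delta$, so that $\beta=2\Sigma^{-1}\delta$.

Comparing $\delta=0$ with $\delta=cn^{-1/2}e_1$, at $\Sigma=I$, gives $\mathcal R_n\ge c/n$ even with raw data. We may therefore assume that $n$ is large.

Fix a small absolute constant $\eta$ and a large absolute constant $\sigma_0$. We distinguish two cases.

- **Case I:** $\sigma_y\ge\sigma_0$. Set $\omega=1+4\sigma_y^2$.
- **Case II:** $\sigma_y<\sigma_0$. Set $\omega=1$.

In both cases, put

$$
\gamma=1-\omega^{-1},\qquad s_0^2=\frac{\nu_x\omega}{4n}\asymp s^2,\qquad
\kappa=\begin{cases}1/2,&\nu_x<4,\\ \nu_x/2,&\nu_x\ge4.\end{cases}
$$

Then $\nu_x/8\le\kappa\le\nu_x/2$ and $1/2\le|1-\kappa^{-1}|\le1$.

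**Step 1: reduction to a Gaussian experiment.** Consider independent observations

$$
x_1,\dots,x_n\sim N(0,H-I+\kappa I),\qquad \zeta\sim N(\delta,s_0^2I).
\tag{21}
$$

The unit vector $a$ is known, and the target is

$$
\Psi=a^\top(H-\gamma\delta\delta^\top)^{-1}\delta
=\frac{a^\top H^{-1}\delta}{1-\gamma\delta^\top H^{-1}\delta}.
$$

Call $(H,\delta)$ *admissible* if $\|H-I\|\le4\eta$ and $|\delta|\le3\eta$.

*Claim.* Suppose two priors give laws of $(x_1,\dots,x_n,\zeta,a)$ within total variation distance $1/4$. Suppose that, under each prior, with probability at least $0.95$ the parameter is admissible and $\Psi$ lies in a prescribed set. If the two sets are at distance $d$, then $\mathcal R_n\ge cd^2$.

To prove the claim, put $\Sigma=H-\gamma\delta\delta^\top$ and $z=\mathbf M(2\mathbf y^*-\mathbf 1)$. The release is equivalent to

$$
\mathbf X=z\delta^\top+\mathbf E,\qquad t=z+2\sigma_y\boldsymbol\xi,
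$$

where $\mathbf E$ is independent of $(z,\boldsymbol\xi)$ and has independent $N(0,\Sigma+\sigma_x^2I)$ rows. In Case II, we reveal $z$ and use $t=z$.

In Case I, use an orthonormal basis beginning with $\mathbf 1/\sqrt n$. Then $z_1$ is a normalized Rademacher sum, and the remaining coordinates are uniform on a sphere. Couple $z$ with a standard Gaussian vector $g=(g_1,g_\perp)$ by coupling $z_1$ and $g_1$ through their quantiles and setting

$$
z_\perp=\sqrt{n-z_1^2}\;g_\perp/|g_\perp|,\qquad \varrho=|g_\perp|/\sqrt n .
$$

The variable $\varrho$ is independent of $z$. Moreover,

$$
|\varrho z-g|\xrightarrow{p}0,\qquad E|z-g|^2\le C,\qquad E(\varrho-1)^2\le C/n .
$$

Randomize the parameter of the masked experiment from $(\Sigma,\delta)$ to $(\Sigma,\varrho\delta)$. For admissible $(H,\delta)$ and $\varrho\le2$, this parameter belongs to $\mathcal P$, since $\eta$ is small. Compare Gaussian means conditionally on $(z,g)$. The release is then within total variation distance $o(1)+C/\sigma_0$ of

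$$(g\delta^\top+\mathbf E,\ g+2\sigma_y\boldsymbol\xi),$$

uniformly over admissible parameters.

In both cases, we have reached an experiment in which $t$ has a known law and, given $t$, the rows of $\mathbf X$ are independent

$$N(t_i\delta/\omega,\ H+\sigma_x^2I).$$

This experiment can be simulated from (21) on the event $|t|^2\le2n\omega$, whose probability tends to one. Indeed, independent rows $N(t_i\delta/\omega,(\nu_x-\kappa)I)$ have a sufficient statistic distributed as

$$N\{\delta,(\nu_x-\kappa)\omega^2|t|^{-2}I\}.$$

Its variance is at least $s_0^2$. We can therefore generate these rows from $\zeta$ and then add $x_i$ to row $i$.

For large $n$ and $\sigma_0$, the total simulation error is at most $0.05$. The slope being estimated is $2\varrho\Psi$, with $\varrho=1$ in Case II. If $d\ge C/\sqrt n$, then with probability at least $0.95$ we have $\varrho\le2$ and $|\varrho\Psi-\Psi|\le d/4$.

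An estimator with maximal risk $R$ thus gives a test whose two error probabilities sum to at most $0.3+CR/d^2$. This sum must be at least $3/4$, so $R\ge cd^2$. If $d<C/\sqrt n$, use $\mathcal R_n\ge c/n$. The claim follows.

**Step 2: the three terms of $\varepsilon$.** Take $a=e_1$, and let $c$ be small.

1. At $\delta=\eta e_1$, compare $H=I$ with $H=I+he_1e_1^\top$, where $h=c\min(1,\tau)$. The Kullback–Leibler divergence is $O(nh^2/\kappa^2)$, and the separation has order $h$.

2. At $H=I$, compare $\delta=0$ with $\delta=he_1$, where $h=c\min(1,s_0)$. The divergence is $h^2/(2s_0^2)$, and the separation has order $h$.

3. In Case I with $p\ge2$, take $H=I$. Compare $\delta=(\eta,0,\dots,0)$ with $(\eta,\pm h,\dots,\pm h)$, using independent fair signs and $(p-1)h^2=c\min(1,s_0^2\sqrt{p-1})$. The $\chi^2$ divergence is $\cosh(h^2/s_0^2)^{p-1}-1\le e^{c^2/2}-1$. Since $\gamma\ge1/2$, the separation has order $(p-1)h^2$.

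For $p=1$, the term $ps^4$ is covered by the second comparison. In Case II, we have $ps^4\le C\rho\tau^2$. Hence, for each fixed $\rho_0$,

$$
\mathcal R_n\ge c\min(1,\tau^2)\ \text{ always},\qquad
\mathcal R_n\ge c(\rho_0)\,\varepsilon\ \text{ if }\rho\le\rho_0 .
\tag{22}
$$

**Step 3: priors for $\rho\ge1$.** Put

$$
k=\left\lceil\frac{2\log(1/\varepsilon)}{\log(1+\rho)}\right\rceil+6 .
$$

We show that $\mathcal R_n\ge c^k$. Together with (22), this proves the theorem.

Let $\alpha=C_2^{-k}$, with $C_2$ large, and choose a large constant $C_3$ after $C_2$. If $p<C_3^k$, then $\tau^2\ge1/p$ and (22) already gives the result. We therefore assume $p\ge C_3^k$.

Let $m=\lfloor(p-1)/2\rfloor$, and draw an $m\times m$ matrix $B$ with independent $N(0,1/m)$ entries. Reserve the first coordinate. On the next two blocks of $m$ coordinates, set

$$
H=\begin{pmatrix}I&\eta B\\ \eta B^\top&I+\eta^2B^\top B/\kappa\end{pmatrix},
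$$

and let $H$ be the identity elsewhere. When $\|B\|\le3$, the second diagonal block of its inverse is

$$
(I-\vartheta B^\top B)^{-1},\qquad \vartheta=\eta^2(1-\kappa^{-1}),\qquad \eta^2/2\le|\vartheta|\le\eta^2 .
$$

Let $F(B)$ be $f_k(B^\top B)$ with the eigenvalues of $B^\top B$ truncated at $9$. Then $\|F\|\le C^k$. The map $F$ is also $C^k$-Lipschitz in Frobenius norm, as one sees by applying the scalar function $f_k(\min\{t^2,9\})$ to the symmetric dilation of $B$. We take $C_2$ large enough that $\alpha\|F\|\le1/2$.

Under hypothesis $\theta\in\{0,1\}$, draw the second block of $\delta$ as

$$
\delta_{(2)}\mid B\sim N\{0,\ \eta^2(I+\theta\alpha F(B))/m\}.
$$

In Case I, the first coordinate of $\delta$ is $\eta$, and $a=e_1$. In Case II, it is zero; we reveal $\delta$, which amounts to setting $s_0=0$, and take $a=\delta/|\delta|$. All other coordinates of $\delta$ are zero.

**Step 4: separation of the targets.** Put $Q=\delta_{(2)}^\top(I-\vartheta B^\top B)^{-1}\delta_{(2)}$. The target is $\eta/(1-\gamma\eta^2-\gamma Q)$ in Case I and $Q/|\delta_{(2)}|$ in Case II.

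Consider the normalized traces of $F$, $(I-\vartheta B^\top B)^{-1}$ and their product, with the spectrum truncated at $9$. Expand the inverse through order $\lceil\log m\rceil$ and apply (19). Since $\eta$ is small and $P(\|B\|>3)\le e^{-m/2}$, the expectations differ from the corresponding $\mu$-integrals by $O(C^k/m)$. The Gaussian variance bound gives standard deviations $O(C^k/m)$.

Given $B$ with $\|B\|\le3$, the variables $Q$ and $|\delta_{(2)}|^2$ have variance $O(1/m)$. Now use (18) and $\int f_k\,d\mu=0$. With probability at least $0.95$, the parameter is admissible and

$$
Q=\eta^2\{\mathsf c(\vartheta)+\theta\alpha\vartheta^k\mathsf c(\vartheta)^{2k+1}\}+O(C^k/\sqrt m),\qquad
|\delta_{(2)}|^2=\eta^2+O(C^k/\sqrt m).
$$

For $C_3$ large, the targets under the two hypotheses are therefore separated by at least $c^k$.

**Step 5: indistinguishability.** The observations $x=(x_1,\dots,x_n)$ have the same law under both hypotheses. Their two nontrivial data blocks satisfy the Gaussian linear model

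$$
\mathbf X_2=(\eta/\kappa)\mathbf X_1B+\sqrt\kappa\,\mathbf U .
$$

Here $\mathbf X_1$ has independent $N(0,\kappa)$ entries and is independent of $B$.

Only the second block of $\zeta$ depends on $\theta$. After rescaling, its law given $B$ is

$$
N(0,I+\theta\lambda\alpha F(B)),\qquad \lambda=\frac{\eta^2}{\eta^2+ms_0^2}.
$$

Let $B,B'$ be independent draws from the posterior distribution given $x$. Under $\theta=0$, the rescaled block is standard normal. A Gaussian integral therefore gives the conditional $\chi^2$ divergence as

$$
1+\chi^2(x)=E(e^\Phi\mid x),\qquad
\Phi=-\tfrac12\log\det\{I-\lambda^2\alpha^2F(B)F(B')\}.
\tag{23}
$$

Condition only on $\mathbf X_1$. Then $(B,B')$ is jointly Gaussian, with independent pairs of columns. Each pair has cross-covariance $R/m$, where

$$
R=A(I+A)^{-1},\qquad A=\frac{\eta^2\mathbf X_1^\top\mathbf X_1}{\kappa^3m}.
$$

A rotation of the rows diagonalizes $R$ without changing $F$, so Lemma 2 applies. With probability at least $0.95$, we have $\|\mathbf X_1\|_F^2\le2nm\kappa$. On this event,

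$$
\bar r=\frac{\operatorname{tr}R}m\le\frac{2\eta^2n}{\kappa^2m}\le\frac1{1+\rho},
$$

provided that $\eta$ is small. We work on this event.

In Case I, $\varepsilon\le C\rho(1+ms_0^2)^2/m$. In Case II, $s^2\le C\tau^2$ gives $\varepsilon\le C\rho^2/m$. In both cases, $m\lambda^2\le C\rho^2/\varepsilon$. The choice of $k$ now yields

$$
m\lambda^2\bar r^{\,k/2-1}\le C .
\tag{24}
$$

Expand

$$
\Phi=\sum_{j\ge1}\frac{(\lambda\alpha)^{2j}}{2j}\operatorname{tr}\{F(B)F(B')\}^j .
$$

The terms with $j>\log m$ sum to at most $Cm4^{-\log m}=o(1)$. For $j\le\log m$, we have $jk=O(\log^2m)$. Removing the spectral truncation then changes each expected trace by at most $mC^{jk}e^{-cm}$, by Cauchy–Schwarz. Equations (20) and (24) give

$$
E(\Phi\mid\mathbf X_1)\le\sum_{j\ge1}(\alpha^2C^k)^j+o(1),
$$

where $o(1)$ is uniform as $m\to\infty$.

The function $\Phi$ is $\alpha^2C^k\sqrt m$-Lipschitz in $(B,B')$. This pair is a linear image of a standard Gaussian vector under a map of norm at most $\sqrt{2/m}$. Hence

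$$
\log E(e^\Phi\mid\mathbf X_1)\le\sum_{j\ge1}(\alpha^2C^k)^j+\alpha^4C^k+o(1).
$$

Taking $C_2$ and then $C_3$ large makes the right side as small as we wish. By (23), the two data laws are within total variation distance $1/4$, including the exceptional event for $\mathbf X_1$.

The claim in Step 1 and the separation in Step 4 give

$$\mathcal R_n\ge c^k\ge c'\varepsilon^{C/\log(1+\rho)}.$$

Together with (22), this completes the proof. ∎
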